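# Updating the Repeated Median Line in Linear Time with Sorted Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bernholt and Fried showed that the repeated median line of $n$ points in a moving window can be updated in $O(n)$ time using $O(n^2)$ space. We give a simpler, self-contained proof, with one sorted linked list per point and a single loop for insertion. It needs no planar subdivision and quotes no result except linear-time selection. The algorithm is deterministic, and its bounds hold in the worst case with unit-cost real arithmetic. Any point may be inserted or deleted, provided the $x$-coordinates stay distinct. Collinear points are allowed.

**Keywords:** Robust regression, repeated median, online algorithms, linked lists, computational geometry

## 1 Introduction

One gross error in a sample can move the least squares line arbitrarily far. Siegel [11] proposed an estimator that asymptotically withstands the corruption of up to half of the data. It takes the median of the slopes through each point, and then the median of these medians.

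**Definition 1.1 (Repeated Median)** *Let $p_i=(x_i,y_i)$, $i=1,\dots,n$, be $n\ge 3$ points with distinct $x$-coordinates, and let $a_{ij}=(y_i-y_j)/(x_i-x_j)$. The repeated median line has slope $\beta_{RM}$ and intercept $\mu_{RM}$, where*

$$m_i=\operatorname*{med}_{j\ne i}a_{ij},\qquad \beta_{RM}=\operatorname*{med}_{i}m_i,\qquad \mu_{RM}=\operatorname*{med}_{i}\,(y_i-\beta_{RM}x_i).$$

As in [1], the median of $\ell\ge2$ numbers is the $\lfloor \ell/2\rfloor$-th smallest, counting multiplicities.

For a fixed sample, the line can be found deterministically in $O(n\log^2 n)$ time [12], or in $O(n\log n)$ expected time [10]. In signal extraction [5] it is needed for every position of a moving window, and consecutive samples differ by one deletion and one insertion. Bernholt and Fried [1] perform this update in $O(n)$ time and $O(n^2)$ space. A later algorithm [9] uses linear space but, to our knowledge, has no linear worst-case time bound.

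The proof in [1] stores the arrangement of the dual lines in a hammock graph [3], with oriented edges linked around faces and two boundary lines. The cost of an insertion is quoted from [3] and also follows from the zone theorem [4, 8]. A table of four cases governs the medians, and multiple intersections require their own analysis of faces.

We prove the same bounds using only lists of slopes. A cursor moves through the lists and finds, in round $k$, the $k$-th smallest slope through the new point. It is correct because its moves preserve a rank. It is fast because each point is charged for at most two moves, apart from one move per round. Degenerate inputs are settled by a tie-breaking rule.

Several ideas come from earlier work. Keeping a pointer to each $m_i$ and finishing by selection is the plan of [1]. Seen in the dual plane, the cursor traverses one side of the zone of the new line, as in [4, 8], by the standard method of following a level of an arrangement. The crossings to which we charge its moves are the vertices of the two forests in Wang's proof of the zone theorem [13], which are related to the horizon trees of [6]. Wang's linear-time procedure takes the sorted order along the new line as input, whereas we must produce it. The tie-breaking rule is a symbolic perturbation in the sense of [7]. Our contribution is a formulation in which these ideas give a short, complete proof that never builds or reasons about a face.

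Section 2 presents the algorithm and the theorem. Section 3 treats the operations on the lists, and Section 4 covers collinear points.

## 2 The Algorithm

We count each pointer operation, and each arithmetic operation or comparison on real numbers, as one step.

For every point $p_i$, order the other points by slope and break ties by $x$-coordinate:

$$j<_i h \quad\Longleftrightarrow\quad a_{ij}<a_{ih},\ \text{ or }\ a_{ij}=a_{ih}\text{ and }x_j<x_h .$$

We keep these $n$ orders as linked lists and mark the median of each. An update has three parts.

1. Add the point to, or remove it from, all lists.
2. Move each marker to the new median of its list. This gives the values $m_i$.
3. Compute $\beta_{RM}$ and then $\mu_{RM}$ by selection.

For the third part we use the theorem of Blum, Floyd, Pratt, Rivest and Tarjan [2]: the element of any given rank among $n$ numbers can be found deterministically in $O(n)$ worst-case time. Corollaries 3.3–3.5 and Lemma 4.1 show that the first two parts also take $O(n)$ time. The lists have $n(n-1)$ entries in total, and they can be built by $n$ insertions. Together, these facts prove the following result.

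**Theorem 2.1** *There is a deterministic data structure of size $O(n^2)$ for a set of $n$ points with distinct $x$-coordinates that supports the insertion of any point with a new $x$-coordinate, and the deletion of any point, in $O(n)$ worst-case time. After each update that leaves at least three points, it returns $(\beta_{RM},\mu_{RM})$ within the same time bound.*

A step of a moving window consists of two such updates.

## 3 The Slope Lists

The doubly linked list $L_i$ has a *cell* $(i,j)$ for each $j\neq i$, sorted by $<_i$. The cells $(i,j)$ and $(j,i)$ are *twins* and point to each other. Each cell also points to its two data points, and each data point $p_i$ points to both ends of $L_i$. One further list holds the points in order of $x$-coordinate and is updated by a linear scan.

### 3.1 Inserting a point

Let $p_0=(x_0,y_0)$ be the new point, and let $n\ge1$, since insertion into the empty set is trivial. We must find the place of $(i,0)$ in every $L_i$ and sort the new list $L_0$. Until Section 4, assume that no three of $p_0,\dots,p_n$ are collinear.

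Imagine shifting $p_0$ vertically by $s$. The slope of the line joining it to $p_i$ is then

$$f_i(s)=\frac{y_0+s-y_i}{x_0-x_i},\qquad i=1,\dots,n .$$

These are linear functions with distinct nonzero derivatives. Hence $f_i$ and $f_j$ cross at exactly one value $s_{ij}=s_{ji}$. The function that is smaller before $s_{ij}$ is said to *overtake* the other there. At this value the shifted point lies on the line through $p_i$ and $p_j$, so

$$f_i(s_{ij})=a_{ij},\qquad\text{while}\qquad f_i(0)=a_{i0}.$$

By our assumption, the numbers $s_{ij}$ with $i$ fixed are therefore distinct and nonzero.

During the insertion, read $L_i$ forwards if $x_i<x_0$ and backwards if $x_i>x_0$. The words *before*, *after* and *last* refer to this direction. The cells $(i,j)$ then appear in order of increasing $s_{ij}$.

A *gap* of $L_i$ is a place between two consecutive cells or at an end of the list. We identify the gaps with the $n$ open intervals into which the $s_{ij}$ cut the real line. On such an interval $f_i$ meets no other function, so it has a constant rank among $f_1,\dots,f_n$, the smallest having rank 1. We call this the *rank of the gap*. Ranks occur only in the analysis. We use three facts.

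**(a)** The new cell $(i,0)$ belongs in the gap of $L_i$ that contains $0$. One comparison of $0$ and $j$ under $<_i$ decides whether $s_{ij}>0$. Both statements hold because $f_i$ is strictly monotone.

**(b)** At $s_{ij}$, the functions $f_i$ and $f_j$ exchange two consecutive ranks, since no third function passes through their crossing. In particular, the gap before any cell has the same rank as the gap after its twin.

**(c)** Let $e_1,\dots,e_n$ be the indices in order of increasing $1/(x_0-x_i)$, which is the order of the functions for large $s$. The last gap of $L_{e_k}$ has rank $k$. This order is available in $O(n)$ time: take the points with $x_i>x_0$ and then those with $x_i<x_0$, each group by increasing $x_i$.

The following procedure moves a cursor from gap to gap without changing the lists. Initially no index is flagged.

> Put the cursor in the last gap of $L_{e_1}$. For $k=1,\dots,n$:
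>
> 1. While the cell just before the cursor exists and is a cell $(i,j)$ with $s_{ij}>0$, move to the gap before its twin.
> 2. Let $L_i$ be the current list. Set $q_k=i$, flag $i$, and save the current gap. If $k=n$, stop.
> 3. While the cell just after the cursor exists and is a cell $(i,j)$ with $j$ flagged, move to the gap after its twin.
> 4. If there is a cell just after the cursor, move to the gap before its twin. Otherwise move to the last gap of $L_{e_{k+1}}$.

**Lemma 3.1** *In round $k$, Step 2 saves the gap of rank $k$ that contains $0$. Thus $f_{q_1}(0)<\dots<f_{q_n}(0)$.*

**Proof.** We show by induction that round $k$ starts in a gap of rank $k$ whose upper endpoint is positive, possibly $\infty$. For $k=1$ this is (c).

Each move in Step 1 preserves the rank by (b), and decreases the upper endpoint while keeping it positive. The step ends when the lower endpoint is negative. The gap then contains $0$, as claimed. After Step 2, the flagged functions are therefore the $k$ smallest at $0$.

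Each move in Step 3 preserves the rank by (b), increases the upper endpoint, and leads into the list of a flagged index. Suppose the step ends before a cell $(i,j)$. Then $i$ is flagged, $j$ is not, and $s_{ij}>0$. So $f_i(0)<f_j(0)$, and $f_i<f_j$ holds until $s_{ij}$. By (b), the gap before $(j,i)$ has rank $k+1$, and its upper endpoint is $s_{ij}>0$. If Step 3 ends in a last gap instead, (c) applies. □

**Lemma 3.2** *Over all rounds, Step 1 makes at most $n$ moves, and so does Step 3.*

**Proof.** For $0\le k<n$, let $S_k=\{f_{q_1},\dots,f_{q_k}\}$, and let $T_k$ be the upper endpoint of the gap in which round $k+1$ starts. For $k\geq1$, this is also the upper endpoint of the gap in which Step 3 of round $k$ ends. We claim:

$$\text{on }[0,T_k),\text{ the members of }S_k\text{ are the }k\text{ smallest functions.}\tag{$*$}$$

This is trivial for $k=0$, and it holds at $s=0$ by Lemma 3.1. Suppose that the first crossing after $0$ between some $f_i\in S_k$ and some $f_j\notin S_k$ has $s_{ij}<T_k$. Just before it, $f_i$ has rank $k$ by (b). Step 3 of round $k$ follows rank $k$ from $0$ to $T_k$, so it reaches the gap before $(i,j)$. It stops there because $j$ is not flagged. Hence $T_k=s_{ij}$, a contradiction.

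*Step 3.* Consider a move in round $k$ out of the gap before $(i,j)$. Here $0<s_{ij}<T_k$ and $f_j\in S_k$. The gap has rank $k$, so by $(*)$ the function $f_i$ is the largest member of $S_k$ just before $s_{ij}$. Thus $f_j$ overtakes $f_i$. Every function smaller than $f_i$ at $0$ belongs to $S_k$, so it is still smaller just before $s_{ij}$. Since two functions cross only once, *this is the first crossing after $0$ at which $f_i$ is overtaken.* Charge the move to $i$.

*Step 1.* Consider a move in round $k+1$ into the gap before $(j,i)$. Here $0<s_{ij}<T_k$. The function $f_j$ has rank $k+1$ just before $s_{ij}$, and $f_i$ has this rank just after it. By $(*)$, both lie outside $S_k$, and $f_j$ is the smallest function outside $S_k$ just before $s_{ij}$. Thus $f_j$ overtakes $f_i$. Every function larger than $f_j$ at $0$ lies outside $S_k$, so it is still larger just before $s_{ij}$. Hence *this is the first crossing after $0$ at which $f_j$ overtakes another function.* Charge the move to $j$.

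In either step, the charged index determines the gap in question, and the rank of that gap determines the round. Within one round, each step moves monotonically and repeats no gap. So each index is charged at most once for Step 1 and at most once for Step 3. □

Including Step 4, the cursor makes fewer than $3n$ moves, and each move or test takes constant time. Afterwards we put each cell $(i,0)$ into the saved gap of $L_i$, form $L_0$ from $(0,q_1),\dots,(0,q_n)$, link the twins, and clear the flags. By (a) and Lemma 3.1, all lists are sorted. This proves:

**Corollary 3.3** *If no three of the $n+1$ points are collinear, a point can be inserted into the lists in $O(n)$ time.*

### 3.2 Deleting a point

To delete $p_d$, run through $L_d$, unlink the twin of each cell from its list, and discard $L_d$. The remaining cells stay in order, whether or not there are collinear points.

**Corollary 3.4** *Any point can be deleted from the lists in $O(n)$ time.*

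### 3.3 Updating the medians

Markers are kept whenever there are at least three points. In a list of length $\ell$, we mark the cell in position $\lfloor\ell/2\rfloor$ with respect to $<_i$ and store this position. The slope of that cell is $m_i$. A new list, or a list that had no marker, gets one by counting. This costs $O(n)$ in total, because unmarked old lists have at most one cell.

Every other surviving list gains or loses exactly one cell. If the marked cell is about to be deleted, first advance the marker to its successor, which exists because $\lfloor\ell/2\rfloor<\ell$, and increase the stored position by one. One comparison under $<_i$ now tells whether the added or removed cell precedes the marked cell. If it does, correct the stored position by one. At most two further steps along the list bring the marker to the new median position. This takes constant time per list, so we obtain:

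**Corollary 3.5** *After an insertion or deletion that leaves at least three points, all the medians $m_i$ can be updated in $O(n)$ time.*

## 4 Collinear Points

Only Section 3.1 excluded collinear points. The tie-breaking rule in the definition of $<_i$ removes this restriction, with no change to the algorithm.

**Lemma 4.1** *Corollary 3.3 holds for arbitrary points with distinct $x$-coordinates.*

**Proof.** Replace $y_i$ by $y_i+\varepsilon x_i^2$ for $i=0,\dots,n$. The slopes become

$$a_{ij}^{\varepsilon}=a_{ij}+\varepsilon(x_i+x_j).$$

For sufficiently small $\varepsilon>0$ and all distinct $i,j,h$, we have $a^\varepsilon_{ij}<a^\varepsilon_{ih}$ exactly when $j<_i h$. Hence no three perturbed points are collinear, and the perturbed points have the same lists as the original ones, both before and after the insertion.

The procedure of Section 3.1 inspects the points only by comparing $x$-coordinates and by the comparisons under $<_i$ described in (a). It therefore runs identically on both inputs. By Corollary 3.3, it produces the correct lists in $O(n)$ time. □

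The number $\varepsilon$ is never computed, and all medians are taken from the original data. This completes the proof of Theorem 2.1.

## 5 Conclusions

Sorted lists with twin pointers suffice to update the repeated median of points with distinct $x$-coordinates in linear worst-case time. The geometric part of the proof consists of Lemmas 3.1 and 3.2, and it applies wherever the new point lies. The time and space bounds are those of [1]. We have not implemented the procedure and make no claim about its speed in practice.
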